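# LINEAR SCALARIZATION UNDER IMPROVEMENT SETS WITHOUT SOLIDITY: A DICHOTOMY FOR GENERATING SUSLIN CONES IN REAL LINEAR SPACES

Claude

*Autonomous unpublished manuscript*

In this paper, we ask which generating ordering cones allow linear scalarization of all vectorially closed convex equilibrium problems under improvement sets. For Suslin cones, which include the positive cones of all Borel vector sublattices of $L^0(\mathbb R^d)$, we prove that this property forces a dichotomy. Either the vector closure of improvement sets comes from a locally convex topology that is metrizable on separable subspaces, or the cone is a countable union of sets with a convex compactness property. When a majorizing subspace satisfies an order version of Mazur's lemma, we obtain an exact criterion: the first alternative holds, or the space is majorized by an increasing union of reflexive Banach spaces in which the cone is closed. Under the same hypotheses, we characterize the pairs of cones for which closed convex constrained problems admit multipliers without a constraint qualification.

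**Keywords:** Generalized vector equilibrium problems; Improvement sets; Vector closure; Scalarization; Optimality conditions

**MSC2010:** 90C29; 49K27; 46A40

## 1. Introduction

Improvement sets were introduced by Chicco et al. [1] and allow exact and approximate efficiency to be studied together. Chen et al. [2] applied them to vector equilibrium problems. In another direction, Adán and Novo [3] developed vector optimization in linear spaces without topology, using the algebraic interior and the vector closure. These approaches were combined by Gutiérrez et al. [4] for optimization problems, and by Liang, He and Zhang [5] for set-valued equilibrium problems.

The separation arguments of this theory, including the refinements in [6, 7], rest on a solid or relatively solid set. Relative solidity is also the hypothesis under which [8] identifies the vector closure of a convex set with a topological closure. Beyond it, Klee's work [9] shows that vectorially closed convex sets can always be strongly separated from outside points in countable dimension, but not in uncountable dimension. McCarthy, Mikkola and Thomas [10] obtained separation for countably dominated cones. They observed that this condition is far from necessary and that they saw no satisfactory way to weaken it.

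This raises the question of how far a topology-free scalarization theory can extend. We study it for generating cones under a definability assumption, the Suslin property, which does not presuppose local convexity, completeness or metrizability. Theorem 3.1 shows that scalarization of all closed convex problems forces one of two structures on the cone. If the space has a Mazur subspace (Definition 2.4), as the spaces $L^p$, $L^p_{\rm loc}$ and $L^p_c$ ($1\le p<\infty$) and all spaces with solid cones do, Theorem 3.2 gives a necessary and sufficient condition. If the vector closure is instead built into the solution concept, Theorem 3.3 gives such a condition for every generating Suslin cone. The main content is necessity: the topological structure is recovered from an algebraic scalarization formula.

The dichotomy is modelled on those for sequential locally convex spaces and groups [11, 12, 13], from which we also take the idea of testing with a fan of sequences. In those results the topology is given and the test sets need not be convex. Here only the order is available, and every test set must be convex and upward closed. The idea of obtaining a topology from analyticity and a countable domination property comes from Solecki's theorem on analytic P-ideals [14].

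Section 2 contains definitions and auxiliary results. Section 3 treats linear scalarization, and Section 4 treats problems with constraints.

## 2. Preliminaries

Let $X,Y,Z$ be real linear spaces, and let $Y^*$ be the algebraic dual of $Y$. For $\emptyset\ne K\subset Y$ and $\varphi\in Y^*$, put $\sigma_K(\varphi):=\inf_K\varphi$. The algebraic interior of $K$ is denoted by $\operatorname{cor}(K)$.

**Definition 2.1** ([3]). The vector closure $\operatorname{vcl}(K)$ consists of the points $y$ such that $y+\lambda_nv\in K$ for some $v\in Y$ and some sequence $0\le\lambda_n\to0$. The set $K$ is *v-closed* if $K=\operatorname{vcl}(K)$.

Throughout, $C\subset Y$ and $D\subset Z$ are nontrivial, pointed, v-closed convex cones that are *generating*: $C-C=Y$ and $D-D=Z$. We write $\le$ for the order and $C^+\subset Y^*$ for the dual cone. A set $\Gamma$ is an *upper set* if $\Gamma+C=\Gamma$. An *improvement set* is a nonempty upper set not containing $0$.

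A v-closed convex set meets every finite-dimensional subspace in a closed set. In particular, inequalities pass to limits within such a subspace. We use the separation theorem [15] in the following form:

$$U,\Gamma\ \text{nonempty, convex and disjoint},\quad 0\in\operatorname{cor}(U)\quad\Longrightarrow\quad\sigma_\Gamma(\varphi)>0\ \text{ for some }\varphi\in Y^*.\tag{1}$$

A functional that is bounded below on a nonempty upper set belongs to $C^+$.

We need the following terminology.

- A set is *order bounded* if it lies in some interval $[-u,u]$. A subset of $C$ is *$C^+$-bounded* if every $\varphi\in C^+$ is bounded on it.
- A sequence $(y_k)$ *ru-converges* (converges relatively uniformly) to $y$ if $\pm(y_k-y)\le t_ku$ for some $u\in C$ and $t_k\to0$.
- A *convex subsequence* of $(z_k)$ is a sequence $b_k\in\operatorname{conv}\{z_j\mid j\ge k\}$.
- A subspace $L$ is *majorizing* if $L-C=Y$. In that case $L\cap C$ generates $L$.
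- For $y,u\in C$, we write $y\preceq u$ if $y\le mu$ for some $m\in\mathbb N$. A family $(y_i)$ in $C$ is *locally finite* if $\{i\mid y_i\preceq u\}$ is finite for each $u\in C$.
- The cone has the *$\sigma$-property* if for every sequence $(u_n)$ in $C$ there is $u\in C$ with $u_n\preceq u$ for all $n$.

If $(u_n)$ violates the $\sigma$-property, its nonzero partial sums form a locally finite sequence.

The next two lemmas are classical in substance; see [16, 17].

**Lemma 2.1.** *Let $\Gamma$ be an upper set. Then $y\in\operatorname{vcl}(\Gamma)$ if and only if some $u\in C$ satisfies $y+tu\in\Gamma$ for all $t>0$. Equivalently, $y$ is the ru-limit of a sequence in $\Gamma$. The set $\operatorname{vcl}(\Gamma)$ is upper, is convex if $\Gamma$ is convex, and is v-closed if $C$ has the $\sigma$-property.*

*Proof.* In Definition 2.1, replace $v$ by some $u\in C$ with $u\ge v$. All assertions except the last follow. Suppose that $y+u/n+tu_n\in\Gamma$ for all $n$ and $t>0$, where $u,u_n\in C$. Choose $v\in C$ with $u\preceq v$ and $u_n\preceq v$ for all $n$. Then $y+tv\in\Gamma$ for all $t>0$. □

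**Lemma 2.2.** *Let $R_1\subset R_2\subset\cdots$ be subspaces of $Y$ with majorizing union. Suppose that they are Fréchet spaces, the inclusions are continuous, and $C\cap R_n$ is closed in $R_n$. Then every null sequence of $R_n$ has a subsequence that ru-converges to $0$. Consequently, every v-closed upper set meets $R_n$ in a closed set.*

*Proof.* Give $Q_m:=(C\cap R_m)-(C\cap R_m)$ the base of zero neighborhoods $(U\cap C)-(U\cap C)$, where $U$ is a convex zero neighborhood of $R_m$. This is a Fréchet space continuously included in $R_m$, since the positive and negative terms of a rapidly decreasing series can be summed separately in $C\cap R_m$.

Since $R_n\subset\bigcup_mQ_m$, some $R_n\cap Q_m$ is nonmeager in $R_n$. This intersection is a Fréchet space for the supremum of the two topologies. By the open mapping theorem, $R_n$ is continuously included in $Q_m$.

Thus a null sequence of $R_n$ has the form $a_k-b_k$, with $a_k,b_k\in C$ tending to $0$ in $R_m$. After passing to a subsequence, $u:=\sum_kk(a_k+b_k)$ converges in $R_m$, and $\pm(a_k-b_k)\le u/k$. □

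**Definition 2.2.** The cone $C$ is *Suslin* if $Y$ admits a Hausdorff linear topology in which $C$ is closed and is a continuous image of $\mathbb N^{\mathbb N}$.

This auxiliary topology need not be locally convex, and our functionals need not be continuous for it. Examples include closed cones in separable Fréchet spaces, weak\* closed cones in duals of separable Banach spaces, and positive cones of Borel vector sublattices of $L^0(\mathbb R^d)$.

**Definition 2.3.** (i) The cone $C$ is of *Fréchet type* if $Y$ has a Hausdorff locally convex topology in which every separable subspace is metrizable, and the closure of every set consists of the ru-limits of its sequences.

(ii) The cone $C$ is of *reflexive type* if there are spaces $R_n$ as in Lemma 2.2 that are all reflexive Banach spaces.

**Definition 2.4.** A *Mazur subspace* is a majorizing subspace $L\subset Y$ in which every order bounded sequence has a convex subsequence that ru-converges to a point of $L$.

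If $q\in\operatorname{cor}(C)$, then $\mathbb Rq$ is a Mazur subspace. For $1\le p<\infty$, each of $L^p$, $L^p_{\rm loc}$ and the space $L^p_c$ of compactly supported $L^p$ functions is a Mazur subspace of itself. This follows from weak compactness of order intervals, Mazur's lemma and Lemma 2.2. In $C(\mathbb R)$, one can take the piecewise affine functions with integer nodes.

A *tree* on $C$ is a nonempty set $T$ of finite sequences in $C$ that is closed under initial segments. Write $T(p):=\{z\mid(p,z)\in T\}$. A *branch* is an infinite sequence all of whose initial segments lie in $T$. The Suslin property is used only through the following lemma.

**Lemma 2.3.** *Let $C$ be a Suslin cone with no uncountable locally finite family. Let $\mathcal I$ be a $\sigma$-ideal of subsets of $C$, invariant under positive scalar multiples, with $C\notin\mathcal I$. Then there is a tree $T$ on $C$ such that $T(p)\notin\mathcal I$ for all $p\in T$ and every branch is order bounded.*

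*Proof.* Let $f:\mathbb N^{\mathbb N}\to C$ be continuous and onto. Consider a game in whose $n$th round player I chooses $N_n\in\mathcal I$, and player II chooses $z_n\in C\setminus N_n$ and $k_n\in\mathbb N$. Player II wins if

$$z_n\le f(k_1,k_2,\dots)\quad\text{for all }n.$$

Since $C$ is closed and $f$ is continuous, a loss for II is decided after finitely many rounds. By the Gale–Stewart theorem on closed games [18, Theorem 20.1], one player has a winning strategy.

Suppose that I has one. We construct $y_\alpha\in C$, $\alpha<\omega_1$, recursively. There are only countably many positions consistent with the strategy in which all vectors played by II have the form $y_\beta/m$, with $\beta<\alpha$ and $m\in\mathbb N$. Choose $y_\alpha$ outside all sets $mN$, where $m\in\mathbb N$ and $N$ is the move of I at such a position.

The resulting family is not locally finite. Hence there are $\alpha_1<\alpha_2<\cdots$, positive integers $m_n$ and $u=f(k_1,k_2,\dots)$ with $y_{\alpha_n}\le m_nu$. The moves $(y_{\alpha_n}/m_n,k_n)$ are legal and defeat the strategy, a contradiction.

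So II has a winning strategy. At any position consistent with it, the set of vectors with which it answers the possible moves of I is not in $\mathcal I$, since otherwise I could play that set. For each such vector, fix one move of I that produces it. Doing this recursively from the empty position defines $T$. Every branch comes from a play won by II, and is therefore order bounded. □

Let $\emptyset\ne A\subset X$, let $F:A\times A\rightrightarrows Y$ have nonempty values, and let $E$ be an improvement set. The problem of [5] asks for $\bar x\in A$ with

$$\text{(UGVEP)}\qquad F(\bar x,y)\cap(-E)=\emptyset,\quad\forall y\in A.$$

Put $F(x,A):=\bigcup_{y\in A}F(x,y)$ and $\Gamma_x:=F(x,A)+E$.

**Definition 2.5.** The sets of solutions, stable solutions and strict scalar solutions are, respectively,

$$\operatorname{Sol}(F,A;E):=\{x\in A\mid0\notin\Gamma_x\},\qquad\operatorname{St}(F,A;E):=\{x\in A\mid0\notin\operatorname{vcl}(\Gamma_x)\},$$

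$$S^>_\varphi(F,A;E):=\{x\in A\mid\sigma_{F(x,A)}(\varphi)+\sigma_E(\varphi)>0\}.$$

The problem is *closed convex* if every $\Gamma_x$ is convex and v-closed.

Thus a solution is stable if, for each $v\in Y$, it remains a solution for $F+tv$ when $t\ge0$ is small.

## 3. Linear scalarization

We say that $C$ has the *scalarization property* if every closed convex problem satisfies

$$\operatorname{Sol}(F,A;E)=\bigcup_{\varphi\in C^+}S^>_\varphi(F,A;E).\tag{2}$$

The inclusion $\supset$ always holds. Each $\Gamma_x$ is an upper set, and $F\equiv\{0\}$ gives $\Gamma_x=E$. The property is therefore equivalent to

**(S)** *every v-closed convex improvement set $\Gamma$ admits $\varphi\in C^+$ with $\sigma_\Gamma(\varphi)>0$.*

Applying (S) to $C-y$ for $y\notin C$, we obtain

$$C=\{y\mid\varphi(y)\ge0,\ \forall\varphi\in C^+\}.\tag{3}$$

In particular, $C^+$ then separates points.

The first lemma adapts the usual counterexample in uncountable dimension; compare [9, 10].

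**Lemma 3.1.** *If* (S) *holds, then $C$ has no uncountable locally finite family.*

*Proof.* Suppose that $(y_i)$ is such a family, and discard its finitely many zero terms. For each nonempty finite set $J$ of indices, put $a_J:=|J|^{-2}\sum_{i\in J}y_i$. Then $\Gamma:=\operatorname{conv}\{a_J\}+C$ is a convex improvement set.

Suppose that $x+u/j\in\Gamma$ for all $j$, with $u\in C$. If $a_J$ has positive weight in a representation of one of these points, then $y_i\preceq x+u$ for all $i\in J$. So only finitely many $J$ occur. Passing to a limit of the weights gives $x\in\Gamma$. Hence $\Gamma$ is v-closed.

Every $\varphi\in C^+$ is bounded by some $m$ on infinitely many $y_i$. For $J$ among those indices, $\varphi(a_J)\le m/|J|$. Thus $\sigma_\Gamma(\varphi)=0$, contrary to (S). □

**Lemma 3.2.** *Suppose that* (S) *holds and the $\sigma$-property fails. For each $n$, let $H_{n,1}\supset H_{n,2}\supset\cdots$ be nonempty v-closed convex upper subsets of $C$ with empty intersection. Then a single $\varphi\in C^+$ satisfies*

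$$\lim_{k\to\infty}\sigma_{H_{n,k}}(\varphi)=+\infty\quad\text{for every }n.$$

*Proof.* It suffices to make all these limits at least $1$, because we may add the sequences $(m^{-1}H_{n,k})_k$, $m\in\mathbb N$, to the given family.

Choose a locally finite sequence $(c_n)$ in $C\setminus\{0\}$. Let $\Theta_{n,k}:=\{\theta\in C^+\mid\theta\ge1\text{ on }H_{n,k}\}$. For $x\in C$ and $t\in[0,1]$, define

$$g_n(x,t):=\sum_{k=1}^\infty2^{-k}\sup_{\theta\in\Theta_{n,k}}\max\{0,t-\theta(x)\},$$

where an empty supremum is $0$. The function $g_n$ is jointly convex, nonincreasing in $x$, and lower semicontinuous on finite-dimensional sections. Moreover,

$$0\le g_n(x,t)\le t,\qquad g_n(x,1)\le2^{-k}\ \text{ for }x\in H_{n,k}.\tag{4}$$

If $t>0$, then $x/t\notin H_{n,k}$ for some $k$. Applying (S) to $H_{n,k}-x/t$ and normalizing gives $\theta\in\Theta_{n,k}$ with $\theta(x)<t$. Hence

$$g_n(x,t)>0\quad\text{whenever }t>0.\tag{5}$$

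Let $\Gamma$ consist of those $x\in C$ for which some finitely supported probability vector $\mu=(\mu_n)$ satisfies

$$x\ge\sum_ng_n(x,\mu_n)c_n.$$

This set is convex and upper, and $0\notin\Gamma$ by (5).

To see that $\Gamma$ is v-closed, let $x+u/j\in\Gamma$, with $u\in C$ and corresponding vectors $\mu^j$. Then $x\in C$. By (5), $\mu^j_n>0$ implies $c_n\preceq x+u$, so all $\mu^j$ are supported in one finite set. Along a subsequence, $\mu^j\to\mu$ and $g_n(x+u/j,\mu^j_n)\to\gamma_n\ge g_n(x,\mu_n)$. Therefore $x\ge\sum_n\gamma_nc_n$, and $x\in\Gamma$.

Taking $\mu$ concentrated at $n$ and using (4), we get $H_{n,k}+2^{-k}c_n\subset\Gamma$. By (S), there is $\varphi\in C^+$ with $\sigma_\Gamma(\varphi)=1$. Then $\sigma_{H_{n,k}}(\varphi)\ge1-2^{-k}\varphi(c_n)$, as required. □

**Theorem 3.1.** *Let $C$ be a generating Suslin cone with the scalarization property.*

*(i) If $C$ has the $\sigma$-property, then it is of Fréchet type. In the corresponding topology, every Cauchy sequence has an order bounded subsequence.*

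*(ii) Otherwise, $C$ is a countable union of $C^+$-bounded sets, and every $C^+$-bounded sequence in $C$ has an order bounded convex subsequence.*

*Proof.* (i) Let $\mathcal V$ be the family of sets $V\subset C$ that contain $[0,v]$ for each $v\in V$ and contain a positive multiple of each element of $C$. It is closed under finite intersections and positive multiples. Put $[V]:=\bigcup_{v\in V}[-v,v]$.

The sets $[W]$, with $W\in\mathcal V$ convex, form a base at $0$ for a locally convex topology $\tau$. Every $\varphi\in C^+$ is continuous, so $\tau$ is Hausdorff by (3). Every ru-convergent sequence is $\tau$-convergent.

Let $\mathcal I$ consist of the sets $N\subset C$ for which some $y\in C$ satisfies $y\not\preceq z$ for all $z\in N$. By the $\sigma$-property, this is a $\sigma$-ideal. Lemmas 3.1 and 2.3 give a tree $T$ with order bounded branches such that

$$V(p):=C\cap(T(p)-C)\in\mathcal V\quad\text{for all }p\in T.$$

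*Step 1: every $V\in\mathcal V$ contains a convex member of $\mathcal V$.* Suppose that $V$ does not. We construct finite sets $T_n\subset T$ of sequences of length $n$, starting with $T_0=\{\emptyset\}$.

Given $T_{n-1}$, put $W_n:=\bigcap_{p\in T_{n-1}}V(p)$. The set $C\cap(4^{-n}\operatorname{conv}W_n-C)$ is a convex member of $\mathcal V$, so it is not contained in $V$. Hence there are a finite set $Z_n\subset W_n$ and $y_n\in\operatorname{conv}Z_n$ with $4^{-n}y_n\notin V$. For each $p\in T_{n-1}$ and $z\in Z_n$, choose $s\in T(p)$ with $s\ge z$. Let $T_n$ consist of the resulting sequences $(p,s)$.

Every selection $z_n\in Z_n$ lies termwise below a branch, so it is order bounded. Choosing $z_n$ to maximize $\varphi$ on $Z_n$, we obtain

$$\sup_n\varphi(y_n)<\infty\quad\text{for every }\varphi\in C^+.\tag{6}$$

Put $\Gamma:=\operatorname{conv}\{2^{-n}y_n\mid n\in\mathbb N\}+C$. Every probability vector $\lambda$ has $\lambda_n\ge2^{-n}$ for some $n$. Thus each point of $\Gamma$ lies above some $4^{-n}y_n$, and $\Gamma\cap V=\emptyset$. By Lemma 2.1, $\operatorname{vcl}(\Gamma)$ is a v-closed convex improvement set. Now (S) gives $\varphi\in C^+$ with $\inf_n2^{-n}\varphi(y_n)>0$, contrary to (6).

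In particular, every $[V(p)]$ is a $\tau$-neighborhood of $0$.

*Step 2: closures.* Suppose that $0$ is in the $\tau$-closure of $B$. By Step 1, the set $\{v\in C\mid[-v,v]\cap B=\emptyset\}$ is not in $\mathcal V$. It therefore contains no positive multiple of some $u\in C$. Choosing $b_n\in B\cap[-u/n,u/n]$ gives a sequence that ru-converges to $0$. Other points are handled by translation.

*Step 3: separable subspaces.* Let $Q$ be a countable dense $\mathbb Q$-linear subspace of a subspace $M$. Choose a countable subtree $T'\subset T$ such that, whenever $p\in T'$ and $d\in Q\cap[V(p)]$, some $s\in T'(p)$ satisfies $\pm d\le s$.

For each convex $W\in\mathcal V$, there are $p\in T'$ and $m\in\mathbb N$ with $Q\cap[V(p)]\subset m[W]$. Otherwise we could construct a branch $(s_n)$ and points $d_n\in[-s_n,s_n]\setminus n[W]$. This is impossible, since $[W]$ absorbs order intervals.

Hence the sets $Q\cap m^{-1}[V(p)]$, with $p\in T'$ and $m\in\mathbb N$, form a countable base at $0$ in $Q$. Their closures in $M$ form a base at $0$ in $M$, so $M$ is metrizable.

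*Step 4: Cauchy sequences.* Let $(x_n)$ be $\tau$-Cauchy, and put $p_1=p_2=\emptyset$. Recursively choose increasing integers $n_k$ such that

$$2^k(x_j-x_{n_k})\in[V(p_k)]\quad\text{for all }j\ge n_k.$$

Once $n_{k+1}$ is chosen, take $s_k\in T(p_k)$ with $\pm2^k(x_{n_{k+1}}-x_{n_k})\le s_k$, and put $p_{k+2}:=(p_k,s_k)$. The odd and the even terms of $(s_k)$ form two branches. Thus $s_k\le u$ for some $u$ and all $k$, and $\pm(x_{n_k}-x_{n_1})\le u$.

(ii) Let $\mathcal I$ now be the $\sigma$-ideal generated by the $C^+$-bounded sets. Suppose that $C\notin\mathcal I$. Lemmas 3.1 and 2.3 give a tree $T$ with order bounded branches in which no $T(p)$ is $C^+$-bounded.

For each $p\in T$, choose $\theta_p\in C^+$ and $s_{p,k}\in T(p)$ with $\theta_p(s_{p,k})\ge k$. Let $T'$ be the countable subtree that uses only these successors. Apply Lemma 3.2 to

$$H_{p,k}:=\{y\in C\mid\theta_p(y)\ge k\},\qquad p\in T'.$$

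We get $\varphi\in C^+$ with $\varphi(s_{p,k})\to\infty$ as $k\to\infty$, for every $p\in T'$. Hence some branch $(z_n)$ satisfies $\varphi(z_n)\ge n$, which contradicts its order boundedness. Thus $C\in\mathcal I$.

Next, suppose that a sequence $(z_j)$ in $C$ has no order bounded convex subsequence. Let $H_k$ consist of the points $x$ for which some probability vector $\lambda$, supported on $\{j\mid j\ge k\}$, satisfies

$$x\ge\sum_{j=1}^N\lambda_jz_j\quad\text{for all }N.\tag{7}$$

Infinite support is allowed here. The $H_k$ are decreasing convex upper subsets of $C$, and $z_k\in H_k$.

For fixed $u\in C$, the vectors $\lambda$ that satisfy (7) for some $x\le u$ have uniformly small tails. Otherwise there is $a>0$ such that, for every $k$, one of them has $\sum_{j=k}^N\lambda_j>a$ for some $N$. Normalizing these finite sums would give a convex subsequence in $[0,u/a]$.

It follows that $\bigcap_kH_k=\emptyset$. It also follows that $H_k$ is v-closed. Indeed, if $x+u/i\in H_k$ for all $i$, a subsequence of the corresponding vectors converges coordinatewise. The limit has total mass $1$ and satisfies (7) for $x$.

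Lemma 3.2 now gives $\varphi\in C^+$ with $\varphi(z_k)\ge\sigma_{H_k}(\varphi)\to\infty$. So $(z_k)$ is not $C^+$-bounded. □

**Theorem 3.2.** *Let $C$ be a generating Suslin cone, and suppose that $Y$ has a Mazur subspace $L$. Then $C$ has the scalarization property if and only if it is of Fréchet type or of reflexive type.*

*If the scalarization property holds and the $\sigma$-property fails, the reflexive spaces can be chosen with union $L$. Sufficiency requires neither the Suslin property nor a Mazur subspace.*

*Proof.* Necessity. By Theorem 3.1, we may assume its case (ii). Write $C=\bigcup_nK_n$, where the $K_n$ are increasing, $C^+$-bounded and contain $0$. Let $w$ be the weak topology on $L$ defined by $C^+$. By (3), it is Hausdorff and $L\cap C$ is $w$-closed. Put

$$P_n:=\{y\in L\cap C\mid\varphi(y)\le\sup\nolimits_{K_n}\varphi,\ \forall\varphi\in C^+\}.$$

These sets are increasing, convex, $w$-closed and $C^+$-bounded. They contain $0$ and cover $L\cap C$. Theorem 3.1(ii) and Definition 2.4 give:

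$$\text{every sequence in }P_n\text{ has a convex subsequence that ru-converges to a point of }P_n.\tag{8}$$

Applying (8) to partial sums shows that $\sum_j\lambda_jz_j$ is $w$-convergent in $P_n$ whenever $z_j\in P_n$, $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Consequently, the gauge $\|\cdot\|_n$ of $P_n-P_n$ is a complete norm on $L_n:=\operatorname{span}P_n$. The norms decrease with $n$, their topologies are finer than $w$, and $L=\bigcup_nL_n$.

If $u\in L\cap K_m$ and $y\in L\cap[-u,u]$, then

$$y=\tfrac12(u+y)-\tfrac12(u-y)\in P_m-P_m.$$

Since $L$ is majorizing, each convex subsequence in (8) therefore converges in some $L_m$.

We claim that, for fixed $n$, there is one $m\ge n$ such that every sequence in $P_n$ has a convex subsequence converging in $L_m$. Suppose not, and put $m_1:=n$. Given $m_i$, choose a sequence $(z^i_k)_k$ in $P_n$ with no convex subsequence converging in $L_{m_i}$. By (8), we may assume that it converges to some $z^i\in P_n$ in a space $L_{m_{i+1}}$, with $m_{i+1}>m_i$. After discarding finitely many terms,

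$$\delta_i:=\inf\{\|b-z^i\|_{m_i}\mid b\in\operatorname{conv}\{z^i_k\mid k\in\mathbb N\}\}>0.$$

Choose $\varepsilon_i>0$ with $\sum_i\varepsilon_i\le1$ and $\sum_{j>i}\varepsilon_j\le\varepsilon_i\delta_i/2$. The points $z_k:=\sum_i\varepsilon_iz^i_k$ lie in $P_n$ and are $w$-convergent to $z:=\sum_i\varepsilon_iz^i$. By (8), a convex subsequence $(b_k)$ converges in some $L_{m_i}$, necessarily to $z$. Forming $b^j_k$ from $(z^j_k)_k$ with the same coefficients, we have

$$b_k-z=\sum_j\varepsilon_j(b^j_k-z^j).$$

In $L_{m_i}$, the terms with $j<i$ tend to $0$. The $i$th term has norm at least $\varepsilon_i\delta_i$, and the remaining sum has norm at most $\varepsilon_i\delta_i/2$. This contradiction proves the claim.

A bounded subset of a Banach space in which every sequence has a norm convergent convex subsequence is relatively weakly compact [19]. So $P_n-P_n$ is relatively weakly compact in $L_m$. By [20], an absolutely convex relatively weakly compact subset of a Banach space lies in the unit ball of a continuously included reflexive Banach space. We obtain continuous inclusions $L_n\subset R\subset L_m$ with $R$ reflexive. Iterating gives increasing reflexive spaces with union $L$. Each meets $C$ in a closed set, because its topology is finer than $w$.

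Sufficiency. For a cone of Fréchet type, Lemma 2.1 shows that v-closed upper sets are topologically closed. The Hahn–Banach theorem gives (S).

For reflexive type, we use a one-sided form of the Banach–Dieudonné argument. Let $B_n$ be the intersection of $C$ with the closed unit ball of $R_n$, and let $\Gamma$ be a v-closed convex improvement set. By Lemma 2.2, $\Gamma\cap\varepsilon B_n=\emptyset$ for some $\varepsilon>0$. Thus $\Gamma-\varepsilon B_n$ is a convex improvement set.

This set is also v-closed. Indeed, suppose that it contains $x+u/j$ for all $j$, with $u\in C$. The sets $\varepsilon B_n\cap(\Gamma-x-u/j)$ are nonempty, decreasing and, by Lemma 2.2, weakly compact in $R_n$. A common point $b$ satisfies $x+b\in\operatorname{vcl}(\Gamma)=\Gamma$.

Inductively, we obtain $\varepsilon_n>0$ such that $0\notin\Gamma-\sum_{i\le n}\varepsilon_iB_i$ for all $n$. The convex set

$$U:=\bigcup_n\Big(\sum_{i\le n}\varepsilon_iB_i-C\Big)$$

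misses $\Gamma$. Since $\bigcup_nR_n$ is majorizing, $0\in\operatorname{cor}(U)$. Now (1) gives (S). □

**Corollary 3.1.** *Let $C$ be a generating Suslin cone. Suppose that $Y$ is a Mazur subspace of itself and that every point is the ru-limit of a sequence from a fixed countable set. Then $C$ has the scalarization property if and only if one of the following holds:*

*(a) $Y$ admits a Fréchet space topology in which $C$ is closed;*

*(b) $Y$ is the union of an increasing sequence of reflexive Banach spaces, with continuous inclusions, each meeting $C$ in a closed set.*

*Proof.* Necessity. If the $\sigma$-property fails, Theorem 3.2 gives (b). Otherwise, the topology of Theorem 3.1(i) is separable, hence metrizable, and $C$ is closed in it. A Cauchy sequence has an order bounded subsequence, and therefore a convergent convex subsequence. By local convexity, it converges. This gives (a).

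Sufficiency. In case (a), use Lemma 2.2 and the Hahn–Banach theorem. In case (b), use Theorem 3.2. □

For stable solutions only the first alternative survives, and no Mazur subspace is needed.

**Theorem 3.3.** *For a generating Suslin cone $C$, the following are equivalent:*

*(a) every problem for which all the sets $\operatorname{vcl}(\Gamma_x)$ are convex satisfies*

$$\operatorname{St}(F,A;E)=\bigcup_{\varphi\in C^+}S^>_\varphi(F,A;E);\tag{9}$$

*(b) $C$ has the scalarization property and the $\sigma$-property;*

*(c) $C$ is of Fréchet type.*

*Proof.* Assume (a). Restricting to closed convex problems gives (2). If the $\sigma$-property fails, take a locally finite sequence $(c_n)$ in $C\setminus\{0\}$ and put

$$E:=\operatorname{conv}\{c_1/n+c_n/k\mid n,k\in\mathbb N\}+C.$$

Suppose that $tu\in E$ for all $t>0$, with $u\in C$. Only indices $n$ with $c_n\preceq u$ can occur in representations of these points, and these indices are bounded by some $N$. Then $tu\ge c_1/N$ for all $t>0$, which forces $c_1=0$. So $0\notin\operatorname{vcl}(E)$. However, $\sigma_E(\varphi)=0$ for every $\varphi\in C^+$. Thus (9) fails for $F\equiv\{0\}$, a contradiction. This proves (b).

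Theorem 3.1 gives (b) ⇒ (c). Under (c), Lemma 2.1 identifies $\operatorname{vcl}(\Gamma_x)$ with the topological closure of $\Gamma_x$, and the Hahn–Banach theorem gives (a). □

**Example 3.1.** Consider the usual orders on the following spaces.

(i) In $L^p(\mathbb R)$ and $L^p_{\rm loc}(\mathbb R)$, $1\le p\le\infty$, and in $C(\mathbb R)$, both (2) and (9) hold by Lemmas 2.1 and 2.2.

(ii) The cones of $L^p_c(\mathbb R)$, $1<p<\infty$, and of $\bigcup_{p>1}L^p[0,1]$ are of reflexive type. The sequences $1_{[n,n+1]}$ and $t^{-1+1/n}$, respectively, violate the $\sigma$-property. Hence (2) always holds, but (9) fails for some convex problem.

(iii) In $L^1_c(\mathbb R)$ the $\sigma$-property also fails. The sequence $k1_{[0,1/k]}$ is $C^+$-bounded, because positive functionals on $L^1[0,1]$ are continuous. Its convex subsequences have integral $1$ and tend to $0$ almost everywhere, so none is order bounded. By Theorem 3.1(ii), even the scalarization property fails.

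**Remark 3.1.** (i) Solid cones, and generating cones that are countably dominated in the sense of [10], are of reflexive type with finite-dimensional $R_n$.

(ii) If $q\in\operatorname{cor}(C)$, the weakly efficient solutions of [5] are exactly the points that are stable solutions for $E+\varepsilon q$ for every $\varepsilon>0$. Thus (9) is a counterpart, without solidity, of Theorem 3.1 of [5].

(iii) Without a Mazur subspace, we have proved only that the conclusion of Theorem 3.1(ii) is necessary. We do not claim that it is sufficient.

## 4. Optimality conditions for (UGVEPC)

Let $G:A\rightrightarrows Z$ have nonempty values, and put $S:=\{x\in A\mid G(x)\cap(-D)\ne\emptyset\}$. The constrained problem of [5] asks for $\bar x\in S$ with

$$\text{(UGVEPC)}\qquad F(\bar x,y)\cap(-E)=\emptyset,\quad\forall y\in S.$$

A point $\bar x\in S$ is a solution exactly when $(0,0)$ does not belong to

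$$\Delta_{\bar x}:=\bigcup_{y\in A}\big(F(\bar x,y)\times G(y)\big)+E\times D.$$

**Definition 4.1.** The pair $(C,D)$ has the *multiplier property* if, for every such problem and every solution $\bar x$ with $\Delta_{\bar x}$ convex and v-closed, there are $\varphi\in C^+$ and $\psi\in D^+$ with

$$\inf\{\varphi(z_1)+\psi(z_2)\mid y\in A,\ z_1\in F(\bar x,y),\ z_2\in G(y)\}+\sigma_E(\varphi)>0.\tag{10}$$

No Slater condition is imposed. For $\bar x\in S$, inequality (10) implies that $\bar x$ is a solution. It also forces $\varphi\ne0$, as one sees by taking $y=\bar x$ and $z_2\in-D$.

**Theorem 4.1.** *Let $C$ and $D$ be generating Suslin cones, and suppose that $Y$ and $Z$ have Mazur subspaces. Then $(C,D)$ has the multiplier property if and only if both cones are of Fréchet type or both are of reflexive type.*

*Proof.* Put $P:=C\times D$. We first show that the multiplier property is equivalent to (S) for $P$. Since (10) says that $\sigma_{\Delta_{\bar x}}(\varphi,\psi)>0$, property (S) is sufficient.

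Conversely, let $\Gamma$ be a v-closed convex improvement set for $P$. Since $P$ is generating, $\Gamma\cap P\ne\emptyset$. Fix $q\in C\setminus\{0\}$ and put

$$A:=\{w\in P\mid w\ge\lambda\gamma\text{ and }w\ge(1-\lambda)(q,0)\text{ for some }\lambda\in[0,1],\ \gamma\in\Gamma\cap P\}.$$

This is a convex improvement set containing $\Gamma\cap P$ and $(q,0)$. Suppose that $w+u/j\in A$, with corresponding numbers $\lambda_j$, and pass to a subsequence with $\lambda_j\to\lambda$. Then $w\ge(1-\lambda)(q,0)$, and $w/\lambda\in\Gamma\cap P$ if $\lambda>0$. Hence $w\in A$, so $A$ is v-closed.

Take

$$E:=q+C,\qquad F((y,z),(y',z')):=\{y'-y\},\qquad G(y,z):=\{z\},\qquad\bar x:=(q,0).$$

Then $\bar x\in S$ and $\Delta_{\bar x}=A$. The multiplier property gives $\chi\in P^+$ and $\delta>0$ with $\chi\ge\delta$ on $\Gamma\cap P$. The convex set $\{w\in P\mid\chi(w)<\delta\}-P$ misses $\Gamma$ and has $0$ in its algebraic interior. Thus (1) gives (S).

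Necessity. The cone $P$ is Suslin, and the product $L\times L'$ of the two Mazur subspaces is a Mazur subspace. If $P$ has the $\sigma$-property, it is of Fréchet type by Theorem 3.1. The induced topologies show the same for $C$ and $D$.

Otherwise, Theorem 3.2 gives reflexive spaces $R_n$ with union $L\times L'$. By Lemma 2.2, $R_n\cap(Y\times\{0\})$ is closed in $R_n$, hence reflexive. These spaces have union $L\times\{0\}$, so $C$ is of reflexive type. The same argument applies to $D$.

Sufficiency. If both cones are of reflexive type, so is $P$, and Theorem 3.2 applies.

Suppose that both are of Fréchet type. By Theorem 3.3, the proof of Theorem 3.1(i) applies to each cone. It supplies topologies, trees $T,T'$ with order bounded branches, and zero neighborhoods $[V(p)]$ and $[V'(p')]$.

Let $0$ belong to the closure of $B\subset Y\times Z$ in the product topology. Starting from $p_1=p_1'=\emptyset$, choose $b_n\in B$ with

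$$nb_n\in[V(p_n)]\times[V'(p_n')].$$

Take $s_n\in T(p_n)$ and $s_n'\in T'(p_n')$ with $\pm nb_n\le(s_n,s_n')$, and extend $p_n$ and $p_n'$ by these vectors. Both branches are order bounded, so $(b_n)$ ru-converges to $0$. By translation and Lemma 2.1, every v-closed upper set is closed in the product topology. The Hahn–Banach theorem gives (S) for $P$. □

**Remark 4.1.** Scalarization in the objective and constraint spaces separately does not imply the multiplier property. Let $Z$ be the space of finitely supported sequences with its usual cone. The multiplier property holds for $Y=L^2[0,1]$, since both cones are of reflexive type. It fails for $Y=L^1[0,1]$, by the argument of Example 3.1(iii) applied to $Y\times Z$, although each factor has the scalarization property.

## REFERENCES

[1] *M. Chicco, F. Mignanego, L. Pusillo and S. Tijs,* Vector optimization problems via improvement sets, J. Optim. Theory Appl., **150**(2011), 516-529.

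[2] *C. R. Chen, X. Zuo, F. Lu and S. J. Li,* Vector equilibrium problems under improvement sets and linear scalarization with stability applications, Optim. Methods Softw., **31**(2016), 1240-1257.

[3] *M. Adán and V. Novo,* Weak efficiency in vector optimization using a closure of algebraic type under cone-convexlikeness, Eur. J. Oper. Res., **149**(2003), 641-653.

[4] *C. Gutiérrez, L. Huerga, B. Jiménez and V. Novo,* Approximate solutions of vector optimization problems via improvement sets in real linear spaces, J. Global Optim., **70**(2018), 875-901.

[5] *H. Liang, Q. He and L. Zhang,* Scalarization and optimality conditions for generalized vector equilibrium problems under improvement sets in real linear spaces.

[6] *V. Novo and C. Zălinescu,* On relatively solid convex cones in real linear spaces, J. Optim. Theory Appl., **188**(2021), 277-290.

[7] *C. Günther, B. Khazayel and C. Tammer,* Vector optimization w.r.t. relatively solid convex cones in real linear spaces, J. Optim. Theory Appl., **193**(2022), 408-442.

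[8] *A. Mohammadi and M. Soleimani-damaneh,* Reconstruction of the core convex topology and its applications in vector optimization and convex analysis, arXiv:1704.06932.

[9] *V. L. Klee,* Convex sets in linear spaces III, Duke Math. J., **20**(1953), 105-111.

[10] *D. McCarthy, K. Mikkola and T. Thomas,* Expected utility theory on mixture spaces without the completeness axiom, arXiv:2102.06898.

[11] *J. Kąkol and S. A. Saxon,* Montel (DF)-spaces, sequential (LM)-spaces and the strongest locally convex topology, J. London Math. Soc., **66**(2002), 388-406.

[12] *T. Banakh and L. Zdomskyy,* The topological structure of (homogeneous) spaces and groups with countable cs\*-character, Appl. Gen. Topol., **5**(2004), 25-48.

[13] *A. Shibakov,* On sequential analytic groups, Proc. Amer. Math. Soc., **145**(2017), 4087-4096.

[14] *S. Solecki,* Analytic ideals and their applications, Ann. Pure Appl. Logic, **99**(1999), 51-72.

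[15] *J. Jahn,* Vector Optimization. Theory, Applications, and Extensions, Springer, Berlin, 2011.

[16] *W. A. J. Luxemburg and A. C. Zaanen,* Riesz Spaces I, North-Holland, Amsterdam, 1971.

[17] *C. D. Aliprantis and R. Tourky,* Cones and Duality, American Mathematical Society, Providence, 2007.

[18] *A. S. Kechris,* Classical Descriptive Set Theory, Springer, New York, 1995.

[19] *J. Diestel, W. M. Ruess and W. Schachermayer,* Weak compactness in $L^1(\mu,X)$, Proc. Amer. Math. Soc., **118**(1993), 447-453.

[20] *W. J. Davis, T. Figiel, W. B. Johnson and A. Pełczyński,* Factoring weakly compact operators, J. Funct. Anal., **17**(1974), 311-327.
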